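\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\cl}{{\mathfrak c}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Exact Growth Rates and Neutral Stability of\\ Doubly Indexed Discrete Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Fornasini--Marchesini system
\[ x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1} \]
with arbitrary $A,B\in\mathcal M_n(\C)$ and bounded boundary data. Let $\Lambda(N)$ be the worst amplification of the data at distance $N$ from the boundary. We prove that $\Lambda(1)=\infty$, or $\Lambda$ vanishes eventually, or $\Lambda(N)$ has exact order $\lambda^NN^\gamma(\log N)^\kappa$. The number $\lambda$, the rational exponent $\gamma\in[0,n-1]$ and $\kappa\in\{0,1\}$ are given by explicit spectral formulas. This sharpens the criterion of Bourget and McMillen for asymptotic stability to a two-sided estimate. It also yields a necessary and sufficient condition on the pencil $A+zB$ for neutral stability, which extends their classification from $n=2$ to every $n$. Every nonnegative rational exponent occurs for some $n$, and the logarithm first occurs for $n=3$. We also characterize Lyapunov stability for $\ell^r$ boundary data.
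\end{abstract}

\section{Introduction}

Given two complex $n\times n$ matrices $A$ and $B$, let $\Ss(A,B)$ be the system
\begin{equation}\label{FM}
x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}\qquad(i,j\ge1),
\end{equation}
where the bounded sequences $\{x_{i,0}\}$ and $\{x_{0,j}\}$ are given. This model goes back to Fornasini and Marchesini \cite{FM78,FM80}. It is a 2D analogue of the recurrence $x_{k+1}=Ax_k$, for which the Jordan form gives two basic facts:
\begin{itemize}
\item if $\rho(A)>0$, then $\|A^N\|$ has exact order $\rho(A)^NN^\gamma$, where $\gamma+1$ is the size of the largest Jordan block with an eigenvalue of maximal modulus;
\item the origin is neutrally stable if and only if $\rho(A)=1$ and $\gamma=0$.
\end{itemize}
Our goal is to prove the counterparts of both facts for \eqref{FM}.

The main theorem of Bourget and McMillen \cite[Theorem 5.1]{BM1} states that $\Ss(A,B)$ is asymptotically stable if and only if
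\[ \rho_\T:=\max_{|z|=1}\rho(A+zB)<1. \]
They showed that the system is unstable when $\rho_\T>1$, and they left the noncommutative case with $\rho_\T=1$ as their principal open problem. In \cite{BM2} they proved that Lyapunov stability is equivalent to boundedness of the Wiener norms of the powers of two transfer matrices. They used this to classify all $2\times2$ systems. For larger $n$ they decided the Wiener condition when the unimodular eigenvalues are simple and occur at finitely many points, and they obtained lower bounds for the growth. Extensions to more indices and to $c_0$ data appear in \cite{BM4} and \cite{BM3}. These works leave open the spectral classification for general $n$ and the exact rates.

We measure the system by its \emph{gain}
\[ \Lambda(N)=\sup\bigl\{\|x_{i,j}\| : \min(i,j)=N,\ \text{all boundary values have norm at most }1\bigr\}. \]
The number $\Lambda(1)$ is finite exactly when $A$ and $B$ are power bounded, $B^kA\to0$ and $A^kB\to0$. For every such pair we prove that either $\Lambda(N)=0$ for $N\ge n$, or
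\begin{equation}\label{law}
\Lambda(N)\asymp\lambda^N N^{\gamma}(\log N)^{\kappa}.
\end{equation}
No assumption is made on commutativity, on multiplicities, or on the number of points where the spectral radius is maximal. The exponents come from the Puiseux expansions of eigenvalues and the poles of spectral projections. When $\rho_\T=1$ we have $\lambda=1$, and $\gamma,\kappa$ can be read from the pencil $A+zB$ itself. Setting $\gamma=0$ then solves the problem of \cite{BM1} for every $n$.

The proof rests on the exact order of the norms of the powers of a holomorphic matrix function on the circle (Theorem~\ref{powers}). This question has a long history in the theory of difference schemes. For scalar functions, Thom\'ee \cite{Th65} characterized boundedness and Hedstrom \cite{He66} found the rate of growth; see also \cite{BTW}, and \cite{SZ,BFZ} for $\ell^p$ norms of powers of Blaschke products. Serdyukova \cite{Se67} gave a necessary and sufficient condition for maximum-norm stability of systems on the line. Our Proposition~\ref{normal} should be regarded as a version of her criterion, and we claim no novelty for it. Green functions of systems with simple unimodular eigenvalues are studied in \cite{Be26}. We borrow dyadic decompositions and van der Corput estimates from this literature, and we group eigenvalues as in Kato's reduction process \cite{Ka}. What is new, as far as we know, is the exact order when eigenvalues collide in an arbitrary way, together with its transfer to the gain and to the pencil.

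The paper is organized as follows.
\begin{itemize}
\item Section 2 defines the spectral data and the exponents.
\item Section 3 contains three lemmas on eigenvalues, projections and oscillatory integrals.
\item Section 4 determines the order of the powers of a matrix function.
\item Section 5 proves \eqref{law} and the stability classification, gives examples, and studies the possible exponents.
\item Section 6 treats $\ell^r$ boundary data, and Section 7 lists remaining questions.
\end{itemize}

\section{Definitions}

We use the stability notions of \cite{BM1}. By linearity, $\Ss(A,B)$ is \emph{Lyapunov stable} if and only if $\sup_N\Lambda(N)<\infty$; otherwise it is \emph{unstable}. A Lyapunov stable system is \emph{asymptotically stable} if $x_{i,j}\to0$ as $\min(i,j)\to\infty$ for all bounded data, and \emph{neutrally stable} if not.

Matrix norms are induced norms, and $\T$ is the unit circle. We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on the matrices but not on the running indices. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

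\begin{defn}
The pair $(A,B)$ is \emph{regular} if the sequences $A^k$ and $B^k$ are bounded, $B^kA\to0$ and $A^kB\to0$.
\end{defn}

Every pair with $\rho(A),\rho(B)<1$ is regular. We attach to $(A,B)$ the pencil and the two transfer matrices of \cite{BM2}:
\[ M(z)=A+zB,\qquad F(z)=(I-zB)^{-1}A,\qquad G(z)=(I-zA)^{-1}B. \]
For a regular pair, $B^kA$ and $A^kB$ decay exponentially, so $F$ and $G$ are holomorphic near the closed unit disk.

For a matrix function $f$ on $\T$ and $0\le\tau\le1$, let $\|f\|_{(\tau)}$ be the $\ell^{1/(1-\tau)}$ norm of the sequence $\|\widehat f(j)\|$, $j\in\Z$. Thus $\|f\|_\W:=\|f\|_{(0)}$ is the Wiener norm. Bounded boundary data correspond to $\tau=0$; the other values are needed only for Section 6. The inequalities of Young and H\"older give
\begin{equation}\label{holder}
\|fg\|_{(\tau)}\le\|f\|_{(\tau)}\|g\|_\W,\qquad
\Bigl\|\int_{-\pi}^{\pi} fg\,d\theta\Bigr\|\le2\pi\|f\|_{(\tau)}\|g\|_{(1-\tau)}.
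\end{equation}

Let $\Phi$ be an $n\times n$ matrix function holomorphic near $\T$, and put $\lambda(\Phi)=\max_\T\rho(\Phi)$. Assume that $\lambda(\Phi)>0$. A \emph{critical point} is a pair $(\zeta,\omega)$, where $\zeta\in\T$ and $\omega$ is an eigenvalue of $\Phi(\zeta)$ of modulus $\lambda(\Phi)$. For small complex $\theta$, define
\begin{align*}
E(\theta)&=\frac1{2\pi\ii}\oint\bigl(\sigma-\Phi(\zeta e^{\ii\theta})\bigr)^{-1}d\sigma,\\
L(\theta)&=\frac1{2\pi\ii}\oint\log(\sigma/\omega)\,\bigl(\sigma-\Phi(\zeta e^{\ii\theta})\bigr)^{-1}d\sigma,
\end{align*}
where the integrals are over a small circle about $\omega$. Both functions are holomorphic, and $\Phi^kE=\omega^ke^{kL}E$. The eigenvalues $\mu(\theta)$ of $L(\theta)$ on the range of $E(\theta)$ are the \emph{branches} at $(\zeta,\omega)$. They are convergent Puiseux series with $\mu(0)=0$, and $\operatorname{Re}\mu\le0$ for real $\theta$. If a set of branches is invariant under continuation around $0$, then its spectral projection is single-valued for small $\theta\ne0$ and meromorphic at $0$. For these facts see \cite[Chapter II, \S1]{Ka}.

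\begin{defn}
Let $h\ge1$ be an integer, and let $\varphi$ be a real polynomial of degree less than $h$ with $\varphi(0)=0$. The branches at a critical point that satisfy
\[ \mu(\theta)=\ii\varphi(\theta)+O(\theta^h) \]
form, if there are any, a \emph{cluster} $\cl$ of \emph{level} $h$ and \emph{phase} $\varphi$. A cluster of level $h=\infty$ consists of the branches equal to $\ii\varphi$, where $\varphi$ is a convergent real power series. Clusters of different levels are regarded as different.

Put $\alpha=\varphi'(0)$. The phase and the cluster are \emph{linear} if $\varphi=\alpha\theta$. Otherwise they are \emph{dispersive}, and $p\ge2$ denotes the order of vanishing of $\varphi-\alpha\theta$ at $0$.
\end{defn}

\begin{defn}\label{exponents}
Let $\Pi$ be the spectral projection of a cluster $\cl$. For $0\le a<n$, let $b_a\in\Z$ be the order at $\theta=0$ of the meromorphic matrix
\[ L_a=(L-\ii\varphi)^a\,\Pi . \]
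Thus $b_a<0$ at a pole. Indices $a$ with $L_a\equiv0$ are always omitted. Define the affine functions
\[ \gamma_{\cl,a}(s)=a-(b_a+\tau)s+\bigl(\tfrac12-\tau\bigr)(1-ps), \]
where the last term is dropped if $\cl$ is linear. With $1/\infty=0$, put
\[ \gamma(\cl)=\max_a\gamma_{\cl,a}(1/h),\qquad \gamma_\tau(\Phi)=\sup_\cl\gamma(\cl). \]
The supremum is over all clusters at all critical points. Finally, put $\kappa_\tau(\Phi)=1$ if $\gamma_{\cl,a}$ is identically equal to $\gamma_\tau(\Phi)$ for some dispersive $\cl$ and some $a$, and $\kappa_\tau(\Phi)=0$ otherwise.
\end{defn}

If $\lambda(\Phi)=0$, then $\Phi^n=0$, and we set both exponents equal to $0$.

\begin{rem}\label{remd}
For a cluster of finite level, let $d=\max_a(ah-b_a)$. This is the highest order of a pole among the matrices $\theta^{-ah}L_a$. We have $d\ge0$, because $\|\Pi\|\ge1$. For $\tau=0$,
\begin{equation}\label{gammad}
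\gamma(\cl)=\frac dh\quad\text{($\cl$ linear)},\qquad
\gamma(\cl)=\frac dh+\frac12\Bigl(1-\frac ph\Bigr)\quad\text{($\cl$ dispersive)}.
\end{equation}
For $\tau=0$ and $h=\infty$, the exponent $\gamma(\cl)$ is the largest $a$ with $L_a\not\equiv0$, increased by $1/2$ if $\cl$ is dispersive.
\end{rem}

The last definition takes the place of semisimplicity in the 1D criterion.

\begin{defn}\label{diffusive}
A function $\Phi$ with $\lambda(\Phi)=1$ is \emph{diffusive} if, for every $\zeta\in\T$, the matrix $\Phi(\zeta e^{\ii\theta})$ is holomorphically similar near $\theta=0$ to a block diagonal matrix in which every block either has spectral radius less than $1$ at $\theta=0$, or has one of the forms
\begin{equation}\label{blocks}
\omega e^{\ii\alpha\theta}I,\qquad \omega e^{\ii\alpha\theta}\exp\bigl(-\theta^qS(\theta)\bigr).
\end{equation}
Here $\omega\in\T$, $\alpha\in\R$, $q\ge2$ is even, $S$ is holomorphic, and the eigenvalues of $S(0)$ have positive real part. These data may vary from block to block.
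\end{defn}

\section{Preliminary results}

We start with the shape of a branch. The dichotomy below is known; for stable polynomials see \cite{BKPS}. Here and later we use that the spectral radius of a holomorphic matrix function obeys the maximum principle \cite{Ve68}.

\begin{lem}\label{branch}
Every branch is either \emph{undamped}, meaning that $\mu=\ii\varphi$ for a real power series $\varphi$, or \emph{damped}, meaning that
\[ \mu(\theta)=\ii P(\theta)-\beta\theta^q+o(\theta^q) \]
with $q\ge2$ even, $\operatorname{Re}\beta>0$, and $P$ a real polynomial of degree less than $q$. In particular, the \emph{velocity} $\lim_{\theta\to0}\mu/(\ii\theta)$ exists and is real.

If $\Phi$ is holomorphic near the closed unit disk, then the velocity is nonnegative, and it vanishes only if $\omega$ is an eigenvalue of $\Phi(0)$.
\end{lem}

\begin{proof}
Suppose that $\mu$ is not undamped. Let $c\theta^x$ be its first term that is not an imaginary multiple of an integer power. All determinations of $\mu$ are branches, so $\operatorname{Re}(ce^{\ii\pi lx})\le0$ for all $l\in\Z$. If $x\notin\Z$, then $e^{\ii\pi x}$ is a root of unity of order at least $3$, which forces $c=0$. If $x$ is odd, then $\operatorname{Re}c=0$. Both are excluded, so $x$ is even and $\operatorname{Re}c<0$.

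Under the last hypothesis, $\operatorname{Re}\mu\le0$ for small $\theta$ with $\operatorname{Im}\theta\ge0$. Taking $\theta$ imaginary shows that the velocity is nonnegative. If it is zero and $\mu\not\equiv0$, then the leading term of $\mu$ is $c\theta^l$ with $l\ge2$. This term is positive on some ray in the closed upper half-plane, which is impossible. Hence $\mu\equiv0$, and $\det(\omega-\Phi(z))$ vanishes identically.
\end{proof}

We next arrange the clusters at a critical point in a finite tree. Call an integer $H\ge1$ \emph{admissible} if it is at least as large as each of the following: the order $q$ of each damped branch, the order $p$ of each dispersive undamped branch, and the order of vanishing of the difference of any two distinct undamped branches. For such an $H$, the \emph{tree} consists of the clusters of levels $1,\dots,H$ and $\infty$.

Write $h^-=h-1$ for finite $h$, and $\infty^-=H$. The \emph{root} is the only cluster of level $1$; it has $\varphi=0$ and $\Pi=E$. Any other cluster in the tree, of level $h$, is contained in exactly one cluster of level $h^-$, and is called its \emph{child}. We put
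\[ Y_\cl=e^{kL}\Pi . \]

\begin{lem}\label{cluster}
Let $\cl$ be a cluster of finite level $h$ in the tree.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{Y}
Y_\cl=e^{\ii k\varphi}\sum_{a<n}k^av_a(\theta,k\theta^h)L_a(\theta)
=e^{\ii k\varphi}\,\theta^{-d}\,\Theta(\theta,k\theta^h).
\end{equation}
The scalars $v_a(\theta,u)$ and the matrix $\Theta(\theta,u)$ are holomorphic for $\theta$ near $0$ and $u\in\C$. Moreover, $v_a(\theta,0)=1/a!$ and $\Theta(0,\cdot)\not\equiv0$. The first formula also holds at level $\infty$, with $v_a=1/a!$.
\item[(b)] $Y_\cl$ is the sum of the $Y_{\tilde\cl}$ over the children $\tilde\cl$ of $\cl$ and of a term
\[ Z_\cl=e^{\ii k\varphi}\,\theta^{-d}\,\frac1{2\pi\ii}\oint_\Gamma e^{k\theta^h\sigma}R(\theta,\sigma)\,d\sigma . \]
Here $\Gamma$ is a fixed contour in $\{\operatorname{Re}\sigma<0\}$, and $R$ is holomorphic near $\{0\}\times\Gamma$. If $h$ is odd, then $Z_\cl=0$.
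\item[(c)] If $\tilde\cl$ is a child of $\cl$, with orders $\tilde b_a$, then $ah-\tilde b_a\le d$ and $\gamma_{\tilde\cl,a}(1/h)\le\gamma(\cl)$ for all $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $D=\theta^{-h}(L-\ii\varphi)\Pi$. Its characteristic polynomial on the range of $\Pi$ is
\[ Q(\theta,\sigma)=\prod_{\mu\in\cl}\bigl(\sigma-\theta^{-h}(\mu-\ii\varphi)\bigr), \]
where branches are repeated according to multiplicity. The coefficients are single-valued and bounded, hence holomorphic at $\theta=0$.

\smallskip\noindent\textit{(a)} Divide $\sigma^l$ by the monic polynomial $\sigma^{n-\deg Q}Q$. The Cayley--Hamilton theorem gives $D^l\Pi=\sum_{a<n}r_{l,a}(\theta)D^a\Pi$, where the $r_{l,a}$ are holomorphic and $|r_{l,a}|\le C^l$. Therefore
\[ e^{uD}\Pi=\sum_{a<n}u^av_aD^a\Pi,\qquad v_a=\frac1{a!}+\sum_{l\ge n}\frac{r_{l,a}u^{l-a}}{l!}. \]
Set $\Theta=\theta^de^{uD}\Pi$ and $u=k\theta^h$ to obtain \eqref{Y}. By the definition of $d$, the matrices $\theta^dD^a\Pi=\partial_u^a\Theta(\theta,0)$, $a<n$, are holomorphic and do not all vanish at $0$. At level $\infty$, the matrix $(L-\ii\varphi)\Pi$ is nilpotent, and the formula is the exponential series.

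\smallskip\noindent\textit{(b)} Let $R=\theta^d(\sigma-D)^{-1}\Pi$, with the inverse taken on the range of $\Pi$. By the Cayley--Hamilton theorem, $QR$ is a linear combination of the $\theta^dD^a\Pi$ with holomorphic coefficients. So $R$ is holomorphic near $(0,\sigma)$ whenever $Q(0,\sigma)\ne0$.

A damped branch in $\cl$ has $q\ge h$. If $q=h$, which requires $h$ even, it contributes the root $-\beta$ to $Q(0,\cdot)$. Every other branch in $\cl$ has the form $\ii(\varphi+c\theta^h)+O(\theta^{h+1})$ with $c$ real, and contributes the root $\ii c$. Thus the children correspond bijectively to the distinct roots on the imaginary axis; for $h=H$ this uses admissibility. Now write $e^{uD}\Pi$ as a Cauchy integral around the roots of $Q(0,\cdot)$, and let $\Gamma$ enclose those with negative real part.

\smallskip\noindent\textit{(c)} Let $\tilde\varphi$ be the phase of $\tilde\cl$. Integrating around the root that belongs to $\tilde\cl$, we get
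\[ \theta^{d-ah}\tilde L_a=\frac1{2\pi\ii}\oint\bigl(\sigma-\ii\theta^{-h}(\tilde\varphi-\varphi)\bigr)^aR(\theta,\sigma)\,d\sigma . \]
The right side is holomorphic, so $ah-\tilde b_a\le d$. If $\cl$ is dispersive, then so is $\tilde\cl$, with $\tilde p=p$. If $\cl$ is linear, then $\tilde\cl$ is linear or $\tilde p=h$. In each case the last term in the definition of $\gamma_{\cl,a}(s)$ has the same value for $\cl$ and $\tilde\cl$ at $s=1/h$. The second inequality follows.
\end{proof}

The third lemma estimates the pieces into which we shall cut $\Phi^k$. Fix a phase $\varphi$ and a small $\delta>0$. A \emph{packet} of scale $t\in(0,\delta]$ is a function
\[ g(\theta)=\psi(\theta/t)\,e^{\ii k\varphi(\theta)}, \]
where $\psi(\xi)$ is supported in $|\xi|\le4$ and has $C^2$ norm $O(1)$. It may be matrix-valued and may depend on $k$ and $t$. If $\varphi$ is linear, we put $\Omega_t=1$. If $\varphi$ is dispersive, we put $\Omega_t=kt^p$, and we require that $\Omega_t\ge1$ and that $\psi$ vanish for $|\xi|<1$. The \emph{size} of a scalar multiple $cg$ is $|c|\,t^\tau\Omega_t^{1/2-\tau}$.

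\begin{lem}\label{packet}
If $\delta$ is small enough, every packet satisfies
\begin{equation}\label{point}
\|\widehat g(j)\|\lesssim t\,\Omega_t^{-1/2}\Bigl(1+\frac{t|j-\alpha k|}{\Omega_t}\Bigr)^{-2},
\qquad \|g\|_{(\tau)}\lesssim t^\tau\Omega_t^{1/2-\tau}.
\end{equation}
Suppose also that $\varphi$ is dispersive and that the scales of the packets $g_t$ form a finite geometric progression with ratio $2$. Then $\|\sum_tc_tg_t\|_{(\tau)}$ is at most a constant times the $\ell^{1/(1-\tau)}$ norm of the sequence of sizes of the $c_tg_t$.
\end{lem}

\begin{proof}
Put $y=t(j-\alpha k)$. For linear $\varphi$, two integrations by parts give the first bound. For dispersive $\varphi$,
\[ \widehat g(j)=\frac t{2\pi}\int\psi(\xi)e^{\ii(\Omega_t\varphi_t(\xi)-y\xi)}d\xi,\qquad
\varphi_t(\xi)=\frac{\varphi(t\xi)-\alpha t\xi}{t^p}. \]
As $t\to0$, $\varphi_t$ converges smoothly to a nonzero multiple of $\xi^p$. Hence $|\varphi_t'|\asymp|\varphi_t''|\asymp1$ on $1\le|\xi|\le4$. Van der Corput's second derivative estimate \cite[Chapter VIII, \S1]{St} bounds the integral by $C\Omega_t^{-1/2}\|\psi\|_{C^1}$. Outside a range $c_1\Omega_t\le|y|\le c_2\Omega_t$ with $c_1>0$, the derivative of the exponent has modulus $\gtrsim\Omega_t+|y|$. There, two integrations by parts give $\|\widehat g(j)\|\lesssim t(\Omega_t+|y|)^{-2}$. This proves the first bound, with an extra factor $\Omega_t^{-3/2}$ outside the stated range. The second bound follows by summation, since $\Omega_t/t\ge1$.

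For the last assertion, split $\widehat g_t$ into its parts inside and outside the range $c_1kt^{p-1}\le|j-\alpha k|\le c_2kt^{p-1}$. Each $j$ lies in a bounded number of these ranges, so the sum of the inner parts satisfies the claim. For the outer parts, use the triangle inequality and $\sum_t\Omega_t^{-3/2}\lesssim1$.
\end{proof}

\section{Powers of a holomorphic matrix function}

We now show that the exponents of Definition~\ref{exponents} give the exact order of $\Phi^k$.

\begin{theo}\label{powers}
Let $\Phi$ be holomorphic near $\T$ with $\lambda(\Phi)>0$, and let $0\le\tau\le1$. Put $\gamma=\gamma_\tau(\Phi)$ and $\kappa=\kappa_\tau(\Phi)$. Then
\[ \|\Phi^k\|_{(\tau)}\asymp\lambda(\Phi)^k\,k^{\gamma}(\log k)^{(1-\tau)\kappa}\qquad(k\ge2). \]
For any choice of admissible integers at the critical points, the supremum defining $\gamma$ is attained in one of the trees.
\end{theo}

\begin{proof}
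We may assume that $\lambda(\Phi)=1$ and that $k$ is large.

\medskip\noindent\textit{Step 1: the upper bound.}
Cover $\T$ by finitely many arcs $\{\zeta e^{\ii\theta}:|\theta|<\delta\}$. Each $\delta=\delta(\zeta)$ is taken so small that Section 3 applies at all critical points over $\zeta$, and that the other eigenvalues stay in a disk of radius less than $1$. A smooth partition of unity expresses $\Phi^k$ as a finite sum of terms $\omega^k\eta(\theta)e^{kL}E$ and a remainder. By Cauchy's formula the remainder is exponentially small in $C^2$, hence in the Wiener norm.

Let $\gamma'$ be the largest $\gamma(\cl)$ in the finitely many trees involved. For a cluster other than a root, Lemma~\ref{cluster}(c) and the fact that $\gamma_{\cl,a}$ is affine give
\begin{equation}\label{interval}
\gamma_{\cl,a}(s)\le\gamma'\qquad(1/h\le s\le1/h^-).
\end{equation}

Choose $K$ with $K\le k<2K$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $t_h=K^{-1/h}$ for finite $h$, $t_\infty=\delta$, $\chi_h(\theta)=\chi(\theta/t_h)$ and $\chi_0=0$. Starting at the root, write
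\[ (1-\chi_{h^-})Y_\cl=(\chi_h-\chi_{h^-})Y_\cl+(1-\chi_h)Y_\cl, \]
and apply Lemma~\ref{cluster}(b) to the last term. Since $\eta\chi_\infty=\eta$, iteration gives
\begin{equation}\label{split}
\eta e^{kL}E=\sum_\cl\eta(\chi_h-\chi_{h^-})Y_\cl+\sum_{\cl:\,h<\infty}\eta(1-\chi_h)Z_\cl .
\end{equation}

In the first sum, fix $\cl$ and consider the term with index $a$ in \eqref{Y}. For $t\le t_h$, the factor $\eta\,v_a(\theta,k\theta^h)\,\theta^{-b_a}L_a$ has bounded $C^2$ norm as a function of $\xi=\theta/t\in[-4,4]$. If $\cl$ is the root, then $b_a\ge0$. The term is then $K^{a-b_a}$ times a packet of scale $1/K$, so its size is $K^{\gamma_{\cl,a}(1)}\le K^{\gamma'}$.

For any other cluster, write $\chi_h-\chi_{h^-}$ as the sum of the functions
\[ \chi\bigl(\theta/\min(2t,t_h)\bigr)-\chi(\theta/t),\qquad t=2^lt_{h^-}<t_h,\quad l\ge0. \]
The term becomes a sum $\sum_tK^at^{b_a}g_t$ of $O(\log K)$ multiples of packets. In the dispersive case $\Omega_t\ge1$, because $p\le h^-$. The summand with $t=K^{-s}$ has size $\asymp K^{\gamma_{\cl,a}(s)}$. There are four cases.
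\begin{enumerate}
\item If $\gamma_{\cl,a}$ is not constant, the sizes form a geometric progression with a fixed ratio different from $1$. By \eqref{interval} their sum is $O(K^{\gamma'})$.
\item If $\gamma_{\cl,a}$ is a constant less than $\gamma'$, their sum is again $O(K^{\gamma'})$.
\item If $\gamma_{\cl,a}\equiv\gamma'$ and $\cl$ is dispersive, Lemma~\ref{packet} bounds the norm of the term by $CK^{\gamma'}(\log K)^{1-\tau}$.
\item If $\gamma_{\cl,a}\equiv\gamma'$ and $\cl$ is linear, then $a=\gamma'$ and $b_a=-\tau$, so $\tau\in\{0,1\}$. In this case we do not subdivide. For $\tau=0$, the term is $K^a$ times the difference of two packets, of scales $t_h$ and $t_{h^-}$. For $\tau=1$, it is $K^a$ times the product of a packet of scale $t_h$ and the function $(\chi_h-\chi_{h^-})/\theta$. The packet has bounded Wiener norm. The second factor has bounded Fourier coefficients, because $\int\chi(\xi)\xi^{-1}\sin(y\xi)\,d\xi$ is bounded in $y$. Either way the norm is $O(K^{\gamma'})$.
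\end{enumerate}

In the second sum of \eqref{split}, only even $h$ occur. Subdivide in the same way at the scales $t=2^lt_h<\delta$. By Lemma~\ref{cluster}(b), the $l$th piece is $t^{-d}\exp(-c2^l)$ times a packet, for some $c>0$. Its size is $\lesssim K^{\gamma(\cl)}C^l\exp(-c2^l)$, and the sum over $l$ is $O(K^{\gamma'})$.

We conclude that $\|\Phi^k\|_{(\tau)}\lesssim k^{\gamma'}(\log k)^{1-\tau}$, and that the logarithm is needed only if case 3 occurs.

\medskip\noindent\textit{Step 2: isolating one cluster.}
Let $\cl$ be any cluster at any critical point, and choose a tree that contains it. For a scalar $\psi\in C_c^\infty((1,2))$, put
\[ g_t(\theta)=t^{\tau-1}\Omega_t^{1/2-\tau}\,\psi(\theta/t)\,e^{-\ii k\varphi(\theta)}. \]
This is a multiple of a packet, and its size for the parameter $1-\tau$ is $1$. A smooth cutoff of $E$ has finite Wiener norm. Hence \eqref{holder} gives, for every $g$ supported in $|\theta|\le2\delta$,
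\begin{equation}\label{dual}
\Bigl\|\int e^{kL}E\,g\,d\theta\Bigr\|\lesssim\|\Phi^k\|_{(\tau)}\|g\|_{(1-\tau)}.
\end{equation}

Fix $\varepsilon>0$. Suppose that $t\le\delta$, that $kt^{h^-}\ge k^\varepsilon$, and that $kt^h\le1$ if $h$ is finite. We claim that, uniformly in such $t$,
\begin{equation}\label{isolate}
\int e^{kL}E\,g_t\,d\theta=\int Y_\cl\,g_t\,d\theta+O(k^{-m})\qquad\text{for every }m.
\end{equation}
For the root there is nothing to prove. Otherwise $t\ge1/k$. By Lemma~\ref{cluster}(b), $e^{kL}E$ is the sum of the $Y_{\tilde\cl}$ of level $h$ and the $Z_{\tilde\cl}$ of level at most $h^-$. The latter are $O(k^Ce^{-ck^\varepsilon})$ on the support of $g_t$.

If $\tilde\cl\ne\cl$ has level $h$, then $\tilde\varphi-\varphi$ vanishes to some order $l\le h^-$. In the variable $\xi\in[1,2]$, the phase $k(\tilde\varphi-\varphi)(t\xi)$ is $kt^l\ge k^\varepsilon$ times a function whose derivatives are bounded and whose first derivative stays away from zero. By \eqref{Y}, each $\xi$-derivative of the amplitude of $Y_{\tilde\cl}g_t$ is $O(k^C)$, with an exponent $C$ independent of the order of the derivative. Repeated integration by parts proves \eqref{isolate}.

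\medskip\noindent\textit{Step 3: the lower bound $k^{\gamma(\cl)}$.}
If $h$ is finite, take $t=k^{-1/h}$. By \eqref{Y},
\[ \int Y_\cl\,g_t\,d\theta=k^{\gamma(\cl)}\Bigl(\int\psi(\xi)\xi^{-d}\Theta(0,\xi^h)\,d\xi+o(1)\Bigr). \]
Since $\Theta(0,\cdot)$ is entire and not identically zero, we can choose $\psi$ so that the integral is nonzero. If $h=\infty$, take $t=\delta$, let $a$ be the largest index with $L_a\not\equiv0$, and choose $\psi$ with $\int\psi(\theta/\delta)L_a\,d\theta\ne0$. Again $\|\int Y_\cl g_t\|\asymp k^{\gamma(\cl)}$.

In both cases, \eqref{dual}, \eqref{isolate} and Lemma~\ref{packet} give $\|\Phi^k\|_{(\tau)}\gtrsim k^{\gamma(\cl)}$. Comparison with Step 1 shows that $\gamma(\cl)\le\gamma'$ for every cluster. Hence $\gamma=\gamma'$, and the theorem follows if $\kappa=0$.

\medskip\noindent\textit{Step 4: the logarithm.}
Suppose that $\cl$ is dispersive and $\gamma_{\cl,a}\equiv\gamma$. For $a'\ne a$, the affine function
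\[ \gamma_{\cl,a'}(s)-\gamma_{\cl,a}(s)=(a'-a)-(b_{a'}-b_a)s \]
is not identically zero. By Lemma~\ref{cluster}(c) it is nonpositive on $[1/h,1/h^-]$, so it is negative in the interior. Fix $s_1<s_2$ in the interior, and let $t$ run over the powers of $2$ in $[k^{-s_2},k^{-s_1}]$. The number of these scales is $\asymp\log k$.

At these scales the term with index $a$ dominates \eqref{Y}, and $v_a\to1/a!$ uniformly. Take $\psi\ge0$, $\psi\not\equiv0$. Then, uniformly in $t$,
\[ \int Y_\cl\,g_t\,d\theta=k^\gamma\bigl(X+o(1)\bigr),\qquad
X=\frac{(\theta^{-b_a}L_a)(0)}{a!}\int\psi(\xi)\xi^{b_a}d\xi\ne0 . \]
For $g=\sum_tg_t$, the left side of \eqref{dual} is therefore $\gtrsim k^\gamma\log k$, by \eqref{isolate}. Lemma~\ref{packet} gives $\|g\|_{(1-\tau)}\lesssim(\log k)^\tau$. Hence $\|\Phi^k\|_{(\tau)}\gtrsim k^\gamma(\log k)^{1-\tau}$.
\end{proof}

From here to the end of Section 5 we take $\tau=0$.

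\subsection*{The bounded case}

The vanishing of $\gamma_0$ can be expressed by a normal form; compare \cite{Th65,Se67}.

\begin{Prop}\label{normal}
Let $\lambda(\Phi)=1$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\sup_k\|\Phi^k\|_\W<\infty$;
\item[(b)] $\gamma_0(\Phi)=0$;
\item[(c)] $\Phi$ is diffusive.
\end{enumerate}
\end{Prop}

\begin{proof}
$[(a)\Rightarrow(b)]$. This follows from Theorem~\ref{powers}, since $\gamma_0(\Phi)\ge0$.

\smallskip\noindent$[(b)\Rightarrow(c)]$. By Remark~\ref{remd}, all clusters are linear, those of finite level have $d=0$, and those of level $\infty$ have $L\Pi=\ii\alpha\theta\Pi$. Descending a tree, we write $E$ as the sum of the projections of the clusters of level $\infty$ and of the projections $(2\pi\ii)^{-1}\oint_\Gamma R\,d\sigma$ from Lemma~\ref{cluster}(b). All of them are holomorphic, by Lemma~\ref{cluster}(b,c). On the range of a projection of the second kind, $L=\ii\alpha\theta+\theta^hD$, where $h$ is even, $D$ is holomorphic, and the eigenvalues of $D(0)$ have negative real part.

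Let $\Pi_1,\Pi_2,\dots$ be these projections for all critical points over $\zeta$, together with the complementary spectral projection. The matrix $\sum_l\Pi_l(\theta)\Pi_l(0)$ is invertible near $0$ and intertwines $\Pi_l(0)$ with $\Pi_l(\theta)$. It is the required similarity.

\smallskip\noindent$[(c)\Rightarrow(a)]$. Use a partition of unity as before. Put $t=1$ for the first block in \eqref{blocks}, and $t=k^{-1/q}$ for the second. The $k$th power of the block contributes a term $\omega^ke^{\ii\alpha k\theta}\psi(\theta/t)$, where $\psi(\xi)$ and its first two derivatives are $O(e^{-c\xi^2})$ uniformly in $k$. Integrate by parts twice. Up to a remainder with exponentially small Wiener norm, $\|\widehat{\Phi^k}(j)\|$ is bounded by a finite sum of terms
\begin{equation}\label{wave}
Ct\,(1+t|j-\alpha k|)^{-2}.
\end{equation}
Their sums over $j$ are bounded.
\end{proof}

\subsection*{Sums along lines}

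The gain involves sums over rows and columns of the lattice, while $\|M^N\|_\W$ is a sum over an anti-diagonal. The next result allows us to compare them.

\begin{Prop}\label{slice}
Let $\lambda(\Phi)=1$, and let $\nu$ be an integer that is not the velocity of any branch. Then, uniformly in $y\in\Z$,
\[ \sum_{k=1}^N\bigl\|\widehat{\Phi^k}(\nu k+y)\bigr\|\lesssim\|\Phi^N\|_\W . \]
\end{Prop}

\begin{proof}
Suppose first that $\gamma=\gamma_0(\Phi)>0$, and put $\kappa=\kappa_0(\Phi)$. For $K\le k<2K$, Step 1 above writes $\Phi^k$, up to an exponentially small remainder, as a sum of multiples of packets of total size $O(K^\gamma(\log K)^\kappa)$. The scales and the scalar factors depend on $K$ only, and $\Omega_t$ varies by a factor of at most $2$ in this range of $k$.

For a packet that does not come from a root, $\alpha$ is one of finitely many velocities, and $\alpha\ne\nu$. So \eqref{point} gives
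\[ \sum_{K\le k<2K}\|\widehat g(\nu k+y)\|\lesssim\Omega_t^{1/2}, \]
which is its size. The same holds for a packet from a root, whose coefficients are $O(1/K)$. Thus the range $K\le k<2K$ contributes $O(K^\gamma(\log K)^\kappa)$ for large $K$. Sum over the powers of two $K\le N$ and apply Theorem~\ref{powers}.

If $\gamma=0$, we sum \eqref{wave} with $j=\nu k+y$. Put $k_0=|y|/|\nu-\alpha|$. For $k_0/2<k<2k_0$, the scale $t$ is constant up to a bounded factor, and the sum is $O(1)$. For all other $k$ we have $|j-\alpha k|\gtrsim k$, so \eqref{wave} is $O(k^{-3/2})$. The total is bounded, and $\|\Phi^N\|_\W\ge1$.
\end{proof}

\section{The general matrix case}

We return to $\Ss(A,B)$. Let $W_{i,j}$ be the sum of all words with $i$ letters $A$ and $j$ letters $B$. By \cite[Proposition 3.1]{BM1},
\begin{equation}\label{rep}
x_{i,j}=\sum_{l=0}^{j-1}W_{i-1,l}A\,x_{0,j-l}+\sum_{l=0}^{i-1}W_{l,j-1}B\,x_{i-l,0}.
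\end{equation}
The factorization $I-wA-zB=(I-zB)(I-wF(z))$ gives the identity of formal series $\sum_jW_{l,j}z^j=F(z)^l(I-zB)^{-1}$. Hence, as in \cite[Section 3]{BM2},
\begin{equation}\label{coeff}
\widehat{F^k}(j)=W_{k-1,j}A,\qquad \widehat{G^k}(i)=W_{i,k-1}B.
\end{equation}
The same identity gives
\begin{equation}\label{cross}
W_{l,j-1}B=\sum_{m=0}^{j-1}\widehat{F^l}(m)B^{j-m}.
\end{equation}
Our main theorem is the following.

\begin{theo}\label{main}
Let $A,B\in\mathcal M_n(\C)$.
\begin{enumerate}
\item[(a)] If $(A,B)$ is not regular, then $\Lambda(1)=\infty$.
\item[(b)] If $(A,B)$ is regular, then every $\Lambda(N)$ is finite. Let $(\lambda,\gamma,\kappa)$ be the lexicographically larger of the triples $(\lambda(\Phi),\gamma_0(\Phi),\kappa_0(\Phi))$ for $\Phi=F$ and $\Phi=G$. If $\lambda=0$, then $\Lambda(N)=0$ for $N\ge n$. Otherwise
\[ \Lambda(N)\asymp\lambda^NN^\gamma(\log N)^\kappa\qquad(N\ge2). \]
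The exponent $\gamma$ is rational and nonnegative, and $\lambda-1$ has the same sign as $\rho_\T-1$.
\item[(c)] If $(A,B)$ is regular and $\rho_\T=1$, then
\[ \Lambda(N)\asymp\|M^N\|_\W=\sum_{i+j=N}\|W_{i,j}\|. \]
Thus $\lambda=1$, $\gamma=\gamma_0(M)$ and $\kappa=\kappa_0(M)$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $F_N=\|F^N\|_\W$ and $G_N=\|G^N\|_\W$, computed from the Taylor coefficients \eqref{coeff}. In \eqref{rep}, take zero data on one axis. On the other axis take unimodular multiples of a basis vector, chosen so that the terms in one coordinate of the sum are nonnegative. As in \cite[Theorem 3.1]{BM2}, this gives
\begin{equation}\label{low}
\Lambda(N)\gtrsim F_N+G_N .
\end{equation}

\noindent\textit{(a)} If $\Lambda(1)<\infty$, then $\sum_k\|B^kA\|$ and $\sum_k\|A^kB\|$ converge, by \eqref{low}. Data supported at $(1,0)$ give $x_{1,j}=B^jx_{1,0}$, so $B$ is power bounded. The same holds for $A$.

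\medskip\noindent\textit{(b)} By symmetry it suffices to bound $x_{N,j}$ for $j\ge N$. For data of norm at most $1$, \eqref{rep} gives
\[ \|x_{N,j}\|\le F_N+\Sigma_j,\qquad \Sigma_j:=\sum_{l<N}\|W_{l,j-1}B\|. \]
By \eqref{coeff}, \eqref{cross} and the power boundedness of $B$,
\begin{equation}\label{two}
\Sigma_j\le G_j,\qquad \Sigma_j\lesssim\sum_{l<N}F_l .
\end{equation}
The second bound shows that $\Lambda(N)$ is finite. If $\lambda=0$, then $F^n=G^n=0$, and the first bound gives $\Lambda(N)=0$ for $N\ge n$.

Let $\lambda>0$. By Theorem~\ref{powers} and Remark~\ref{remd}, $\gamma$ is a nonnegative rational number and $F_N+G_N\asymp\lambda^NN^\gamma(\log N)^\kappa$. In view of \eqref{low}, we must show that $\Sigma_j\lesssim F_N+G_N$ for $j\ge N$. This follows from the first bound in \eqref{two} if $\lambda<1$, and from the second if $\lambda>1$.

Let $\lambda=1$. Cauchy's estimate on a circle of radius greater than $1$ gives an integer $C_0\ge1$ such that
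\begin{equation}\label{tail}
\sum_{m\ge C_0N}\|\widehat{F^l}(m)\|\lesssim2^{-N}\qquad(0\le l\le N).
\end{equation}
Put $j_0=C_0N$. For $N\le j\le j_0$ we have $\Sigma_j\le G_j\lesssim F_N+G_N$. For $j>j_0$, \eqref{cross} and \eqref{tail} give
\[ W_{l,j-1}B=W_{l,j_0-1}B\cdot B^{j-j_0}+O(2^{-N}). \]
Hence $\Sigma_j\lesssim\Sigma_{j_0}+1\lesssim F_N+G_N$.

It remains to compare $\lambda$ with $\rho_\T$. Consider
\begin{equation}\label{det}
\Delta(w,z)=\det(I-wA-zB)=\det(I-zB)\det(I-wF(z)).
\end{equation}
By the maximum principle, $\rho(wA+zB)\le\rho_\T\max(|w|,|z|)$. Also, an eigenvalue $x\ne0$ of $M(z)$ gives the zero $(1/x,z/x)$ of $\Delta$. So $\rho_\T\le1$ if and only if $\Delta$ has no zero in the open unit bidisk, and $\rho_\T<1$ if and only if it has none in the closed bidisk.

Since $\rho(B)\le1$, the first condition is equivalent to $\lambda(F)\le1$, by \eqref{det} and the maximum principle. By symmetry it is also equivalent to $\lambda(G)\le1$. The second condition implies $\lambda<1$. Conversely, if $\lambda<1$, then $\rho(B)=\rho(G(0))<1$, and neither factor in \eqref{det} vanishes on the closed bidisk.

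\medskip\noindent\textit{(c)} We have $M^N=M^{N-1}A+zM^{N-1}B$, and
\[ \|M^{N-1}A\|_\W=\sum_{k=1}^N\|\widehat{F^k}(N-k)\|. \]
If $\lambda(F)<1$, this sum is bounded. If $\lambda(F)=1$, then $-1$ is not a velocity of $F$, by Lemma~\ref{branch}. So the sum is $O(F_N)$ by Proposition~\ref{slice}. The same argument applies to $M^{N-1}B$ and $G$. Since $F_N+G_N\ge1$, we obtain $\|M^N\|_\W\lesssim F_N+G_N$.

For the converse, let $V=\{v:B^kv\to0\}$. This subspace is invariant under $B$. By regularity it contains the range of $A$, so it is invariant under $A$ as well. If $V=0$, then $F_N=0$. Otherwise put $\Phi(z)=(B+zA)|_V$. Then
\[ \lambda(\Phi)\le1,\qquad \|\Phi^k\|_\W\le\|M^k\|_\W,\qquad \widehat{\Phi^k}(i)=W_{i,k-i}|_V\quad(0\le i\le k). \]
By \eqref{coeff} and \eqref{tail},
\[ F_N\lesssim1+\sum_{k=1}^{(C_0+1)N}\|\widehat{\Phi^k}(N-1)\|. \]
If $\lambda(\Phi)<1$, this is bounded. If $\lambda(\Phi)=1$, then $0$ is not a velocity of $\Phi$, by Lemma~\ref{branch} and $\rho(\Phi(0))<1$. Proposition~\ref{slice}, followed by Theorem~\ref{powers} for $M$, gives
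\[ F_N\lesssim\|M^{(C_0+1)N}\|_\W\lesssim\|M^N\|_\W. \]
The same bound holds for $G_N$ by symmetry.
\end{proof}

Part (c) reduces the borderline case to the pencil, and we obtain the full classification.

\begin{theo}\label{class}
Let $A,B\in\mathcal M_n(\C)$. The system $\Ss(A,B)$ is:
\begin{enumerate}
\item[(a)] asymptotically stable if and only if $\rho_\T<1$;
\item[(b)] neutrally stable if and only if $\rho_\T=1$ and the following two conditions hold:
\begin{enumerate}
\item[(N1)] every left eigenvector $y^*$ of $B$ with a unimodular eigenvalue satisfies $y^*A=0$, and the same is true with $A$ and $B$ interchanged;
\item[(N2)] the pencil $A+zB$ is diffusive;
\end{enumerate}
\item[(c)] unstable in all other cases.
\end{enumerate}
\end{theo}

\begin{proof}
Part (a) is \cite[Theorem 5.1]{BM1}, and (c) follows from (a) and (b).

Suppose that the system is neutrally stable. By Theorem~\ref{main}, the pair is regular and $\rho_\T\le1$. By (a), $\rho_\T=1$. So $\|M^N\|_\W$ is bounded, and Proposition~\ref{normal} gives (N2). If $y^*B=\omega y^*$ with $|\omega|=1$, then $\omega^ky^*A=y^*B^kA\to0$. Together with the symmetric argument, this gives (N1).

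Conversely, assume $\rho_\T=1$, (N1) and (N2). Then $\|M^k\|_\W$ is bounded, and so are the extreme coefficients $A^k$ and $B^k$ of $M^k$. The unimodular eigenvalues of $B$ are therefore semisimple, and the nonzero rows of their spectral projections are left eigenvectors. By (N1), $B^kA\to0$, and likewise $A^kB\to0$. The pair is regular, and $\Lambda$ is bounded by Theorem~\ref{main}(c). By (a), the system is not asymptotically stable.
\end{proof}

\begin{ex}
Examples 7 and 8 of \cite{BM1} are unstable although $\rho_\T=1$ and the unimodular eigenvalues of $M$ on $\T$ are semisimple. In Example 8 there, $e_1^*B=e_1^*$ and $e_1^*A\ne0$, so (N1) fails. In Example 7,
\[ M(z)=\begin{bmatrix}(1+z)/2&1-z\\0&(1+z)/2\end{bmatrix}. \]
There are two clusters, both linear. The root has $d=0$, and the cluster of level $2$ has $d=1$. Hence $\Lambda(N)\asymp N^{1/2}$.
\end{ex}

\begin{ex}
At a simple eigenvalue, all clusters of finite level have $d=0$. If the branch is damped, the levels are $h\le q$. So the branch contributes $\frac12(1-p/q)$ if $P$ is dispersive, and $0$ otherwise. Consider the regular pair
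\[ A=\begin{bmatrix}4/7&0\\1/2&0\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\-1/14&0\end{bmatrix}. \]
It is shown in \cite[Example 5.11]{BM3} that $\rho_\T=1$, that $(1,1)$ is the only zero of $\Delta$ on $\T^2$, and that the branch of $F$ is
\[ \mu=\tfrac{\ii}3\theta+r(\theta),\qquad r(\theta)=\tfrac{28\ii}{405}\theta^3-\tfrac7{225}\theta^4+O(\theta^5). \]
The lower bound of \cite[Theorem 4.2]{BM2} is $N^{1/12}$ in this case. The number $e^\mu$ is an eigenvalue of $M(e^{\ii\vartheta})$, where $\ii\vartheta=\ii\theta+\mu$. It is simple, since $M(1)$ has the eigenvalues $1$ and $-3/7$. Solving for $\theta$ gives $\mu=\frac\ii4\vartheta+\frac34r(\frac34\vartheta)+O(\vartheta^5)$. Thus $p=3$ and $q=4$ for the pencil, and the exact order is $\Lambda(N)\asymp N^{1/8}$.
\end{ex}

The next example shows that the logarithm does occur.

\begin{ex}\label{logex}
Let
\[ A=\frac12\begin{bmatrix}1+\ii&1-\ii&2\\0&0&0\\0&0&1\end{bmatrix},\qquad
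B=\frac12\begin{bmatrix}0&0&-2\\1-\ii&1+\ii&0\\0&0&1\end{bmatrix}. \]
Both spectral radii equal $1/\sqrt2$, so the pair is regular. We have
\[ M(z)=\begin{bmatrix}U(z)&(1-z)e_1\\0&(1+z)/2\end{bmatrix}, \]
where the $2\times2$ matrix $U(e^{\ii\theta})$ is unitary, with the two distinct eigenvalues
\[ \exp\ii\Bigl(\frac\theta2+\frac\pi4\pm\arccos\frac{\cos(\theta/2)}{\sqrt2}\Bigr). \]
So $\rho_\T=1$. At every critical point other than $(1,1)$ the eigenvalue is simple, and all clusters have $\gamma(\cl)\le1/2$. At $(1,1)$ the branches are
\[ \mu_1=\tfrac\ii2\theta-\tfrac\ii8\theta^2+O(\theta^4),\qquad \mu_2=\tfrac\ii2\theta-\tfrac18\theta^2+O(\theta^4). \]
Let $\Pi_U$ be the projection of $U$ for $e^{\mu_1}$. The corresponding projection of $M$ is
\[ \Pi_1=\begin{bmatrix}\Pi_U&\dfrac{1-e^{\ii\theta}}{e^{\mu_1}-e^{\mu_2}}\,\Pi_Ue_1\\[2mm]0&0\end{bmatrix}. \]
It has a simple pole, because $\Pi_U(0)e_1=\frac12(1,1)^T$. From $L=\mu_2E+(\mu_1-\mu_2)\Pi_1$ we see that $d=0$ at level $1$ and $d=1$ at level $2$. The clusters of level $h\ge3$ contain only $\mu_1$. They have $p=2$ and $b_0=-1$, and $a=0$ gives the maximum in $\gamma(\cl)$. For these clusters
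\[ \gamma_{\cl,0}(s)=s+\tfrac12(1-2s)\equiv\tfrac12 . \]
Therefore $\Lambda(N)\asymp N^{1/2}\log N$.
\end{ex}

\subsection{The possible exponents}

The exponent $\gamma$ obeys the same upper bound as in 1D. It need not be an integer, but for fixed $n$ an instability cannot be arbitrarily slow.

\begin{cor}\label{range}
Let $(A,B)$ be a regular pair of $n\times n$ matrices with $\lambda>0$.
\begin{enumerate}
\item[(a)] $\Lambda(N)\lesssim\lambda^NN^{n-1}$, and the exponent $n-1$ cannot be lowered. If $n\le2$, then $\kappa=0$.
\item[(b)] If $\rho_\T=1$, then either $\Lambda$ is bounded or $\Lambda(N)\gtrsim N^{1/(4n^2)}$.
\end{enumerate}
\end{cor}

\begin{proof}
\textit{(a)} Consider a critical point of $F$ at which $E$ has rank $m$; the case of $G$ is symmetric. By the Cayley--Hamilton theorem, the maximum defining $d$ is attained at some $a<m$. So $d\le m-1$ at the root, and Lemma~\ref{cluster}(c) gives $d\le h(m-1)$ by induction. At level $\infty$ we have $L_a\equiv0$ for $a\ge m$. Thus $\gamma(\cl)\le m-1$ for linear clusters, and $\gamma(\cl)\le m-\frac12$ for dispersive ones.

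We claim that all clusters are linear if $m=n$. Every branch is $O(\theta)$, so by \eqref{det} the polynomial $\Delta$ vanishes to order at least $n$ at $(1/\omega,\zeta)$. Its degree is at most $n$. It is therefore homogeneous about that point, and is a product of factors $1-c_1w-c_2z$. Hence each branch satisfies $\omega e^\mu=c_1/(1-c_2z)$ for some $c_1,c_2$. If $c_2=0$, then $\mu\equiv0$. If $c_2\ne0$, the maximum of $|1-c_2z|^{-1}$ on $\T$ is nondegenerate, so $\mu$ is damped with $q=2$. Neither kind of branch belongs to a dispersive cluster.

It follows that $\gamma\le n-1$, and that $\gamma\le n-\frac32$ if $\kappa=1$. This proves the bound. It is attained by $A=\frac12(I+J)$ and $B=\frac12I$, where $J$ is a nilpotent Jordan block, since the root cluster of $M$ then has $b_{n-1}=0$. Finally, $\kappa=1$ requires a dispersive cluster with $b_a=-p/2<0$. This forces $2\le m<n$.

\medskip\noindent\textit{(b)} We first show that every damped branch of $M$ has $q\le2n^2$. Let $f(x,z)$ be an irreducible factor of $\det(x-M(z))$, monic in $x$, that vanishes at $(x,z)=(\omega e^{\mu},\zeta e^{\ii\theta})$. Put $f^*(x,z)=x^nz^n\overline{f(1/\bar x,1/\bar z)}$, a polynomial of degree at most $2n$.

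For small real $\theta\ne0$ we have $|1/\bar x|>1$ on the branch, so $f^*\ne0$ there. Hence $f$ does not divide $f^*$, and their resultant in $x$ is a nonzero polynomial in $z$ of degree at most $2n^2$. This resultant is the product of the values of $f^*$ at the roots of $f(\cdot,z)$. On the branch $1/\bar x-x=O(\theta^q)$, so one factor is $O(\theta^q)$ and the others are bounded. Thus $q\le2n^2$.

Now suppose that $\gamma_0(M)<1/(4n^2)$. By Remark~\ref{remd}, all clusters of level $\infty$ are linear and have exponent $0$. So $H=2n^2$ is admissible at every critical point. By \eqref{gammad}, a cluster of level $h\le H$ has its exponent in $\frac1{2h}\Z$, and that exponent must vanish. Theorem~\ref{powers} gives $\gamma_0(M)=0$. The claim follows from Proposition~\ref{normal} and Theorem~\ref{main}(c).
\end{proof}

When $n$ is allowed to vary, there is no further restriction on $\gamma$.

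\begin{Prop}
For every rational $\gamma\ge0$ there are nilpotent matrices $A,B$ with $\Lambda(N)\asymp N^\gamma$.
\end{Prop}

\begin{proof}
Write $\gamma=m(1-b/q)$ with integers $m\ge1$ and $0\le b\le q$, where $q\ge2$ is even. Let $J$ be the nilpotent Jordan block of size $m+1$. The formula
\[ \Psi(z)=z^{1+q/2}\bigl(1-\sin^q(\theta/2)\bigr)\bigl(I+(1-z)^bJ\bigr),\qquad z=e^{\ii\theta}, \]
defines a polynomial $\sum_l\Psi_lz^l$ with $\Psi_0=0$. Its only critical point is $(1,1)$. The clusters there are linear, have levels $h\le q$, and satisfy $d=m\max(h-b,0)$. Hence $\|\Psi^k\|_\W\asymp k^\gamma$.

Fix $T>\deg\Psi$, and take one copy of $\C^{m+1}$ for each $(i,j)$ with $i,j\ge0$ and $i+j<T$. Let $A$ move a vector from $(i,j)$ to $(i+1,j)$, and let $B$ move it to $(i,j+1)$. A vector that would arrive at $(T-l,l)$ is instead multiplied by $\binom Tl^{-1}\Psi_l$ and placed at $(0,0)$.

Then $M(z)^T$ acts as $\Psi(z)$ on the copy at $(0,0)$, and every vector reaches that copy within $T$ steps. It follows that $\rho_\T=1$ and $\|M^{Tk}\|_\W\asymp k^\gamma$. Since $\Psi_0=\Psi_T=0$, both $A$ and $B$ are nilpotent. Theorem~\ref{main} now gives the result.
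\end{proof}

\section{Some results for $\ell^r$ boundary data}

Let $1\le r<\infty$. We call $\Ss(A,B)$ \emph{Lyapunov stable for $\ell^r$ data} if
\[ \sup_{i,j}\|x_{i,j}\|\le C\bigl(\|\{x_{i,0}\}\|_{\ell^r}+\|\{x_{0,j}\}\|_{\ell^r}\bigr) \]
for all such data. For $r=1$, a uniform Kreiss condition on the pencil is sufficient \cite[Theorem 6.2]{BM1}. Theorem~\ref{powers} gives an exact criterion for every $r$.

\begin{theo}
The system $\Ss(A,B)$ is Lyapunov stable for $\ell^r$ data if $\rho_\T<1$, and is not if $\rho_\T>1$. If $\rho_\T=1$, then:
\begin{enumerate}
\item[(a)] it is Lyapunov stable for $\ell^1$ data if and only if $\gamma_1(M)\le0$;
\item[(b)] for $r>1$, it is Lyapunov stable for $\ell^r$ data if and only if $(A,B)$ is regular and $\gamma_{1/r}(\Phi)\le0$ for each $\Phi\in\{F,G\}$ with $\lambda(\Phi)=1$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $\tau=1/r$. By \eqref{rep}, \eqref{coeff} and duality, stability is equivalent to the boundedness of $\|F^N\|_{(\tau)}+\|G^N\|_{(\tau)}$, computed from the Taylor coefficients.

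Let $r=1$. Since $W_{i,j}=W_{i-1,j}A+W_{i,j-1}B$, the condition says that the $W_{i,j}$ are uniformly bounded. Equivalently, $\|M^N\|_{(1)}$ is bounded, and Theorem~\ref{powers} applies.

Let $r>1$. The condition for $N=1$ forces $B^kA\to0$ and $A^kB\to0$. The constant terms of $F^N$ and $G^N$ are $A^N$ and $B^N$. So regularity is necessary, and it holds automatically if $\rho_\T<1$. For regular pairs, apply Theorem~\ref{powers} to $F$ and $G$, and use the comparison of $\lambda$ with $\rho_\T$ in Theorem~\ref{main}(b). It remains to exclude $\gamma_\tau=0$ with $\kappa_\tau=1$. If $\gamma_{\cl,a}\equiv0$ for a dispersive cluster, then the value at $s=0$ gives $a=0$ and $\tau=1/2$. The slope then gives $b_0=-1/2$, which is not an integer.
\end{proof}

\section{Concluding remarks and future directions}

When $\rho_\T=1$, instability has three possible sources. The pair may fail to be regular, in which case the gain is already infinite next to the boundary. An eigenvalue of the pencil may disperse before it is damped, which gives the term $\frac12(1-p/h)$ in \eqref{gammad}. Finally, eigenvalues that agree to high order may be coupled too strongly, which gives the term $d/h$. Theorem~\ref{main} shows that there is no other source. A logarithm appears when the last two effects balance over a whole range of scales, as in Example~\ref{logex}.

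Asymptotic stability for $c_0$ data, with convergence as $i+j\to\infty$, is characterized in \cite[Theorem 4.8]{BM3} by Lyapunov stability together with spectral conditions. Theorem~\ref{class} makes the first of these requirements spectral as well.

Two questions remain. We do not know the smallest positive exponent for a given $n$, and we do not claim that $1/(4n^2)$ is sharp. Also, our proofs use Puiseux series in one variable, so they do not cover the systems with three or more indices studied in \cite{BM4}. It would be interesting to know whether a law of the form \eqref{law} holds there, possibly with higher powers of the logarithm.

\end{document}
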